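# Many Treatments and Individual Heterogeneity: The Frontier of Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farrell, Liang and Misra turn the coefficients of an economic model into nonparametric functions of observed characteristics. They ask how much of this heterogeneity can be retained when there are many treatments. We answer the question for root-$n$ inference in index models with a known, smooth, increasing link.

There are $K$ treatments, with $\log K=n^{o(1)}$, and at most $s$ of them matter. Their coefficients have Hölder smoothness $p$ in $d$ continuous covariates and vary freely across $M$ groups of comparable size. Either $d\ge1$ or $M$ grows polynomially. The conditional law of the treatments is unknown and is assumed only to be sub-Gaussian and well conditioned. With $D=\min(K,s^2)$, the answer depends on the single quantity
$$\mathcal C_n=D\,M\,(ns^2/D)^{d/(2p)}.$$
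If $\mathcal C_n\le n^{1-\zeta}$ for some $\zeta>0$, then the average of any smooth function of the coefficient vector has a uniformly valid confidence interval of length $O_P(n^{-1/2})$. If $\mathcal C_n/n\to\infty$, then no estimator of a nondegenerate target is uniformly root-$n$ consistent. The feasible region is polynomially larger than the one allowed by the $n^{-1/4}$ first-stage condition.

When $K>s^2$, our estimator searches for the list of treatments whose estimate changes least when others are added. For a linear link and a linear target, a polynomial-time recursion replaces this search.

**Keywords:** Heterogeneity, High-Dimensional Treatments, Structural Modeling, Semiparametric Inference, Balancing Weights, Minimax Lower Bounds

## 1 Introduction

This paper determines how many treatments, and how much heterogeneity in their effects, are compatible with standard inference. Farrell, Liang and Misra (2021, henceforth FLM) replace the parameter vector of a structural model by a function $\theta_0(X)$ of individual characteristics. They obtain root-$n$ inference on averages such as elasticities, surplus and profits, holding the number of treatments fixed. In their Section 7 they point to a conflict between the dimension of the treatment and the complexity of the heterogeneity, and they leave the terms of that tradeoff open.

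The two extremes are familiar. With few treatments, an orthogonal score delivers inference once its components are learned faster than $n^{-1/4}$ (Chernozhukov et al., 2018). With many treatments, constant effects and an unknown design, the debiased lasso works up to sparsity of about $\sqrt n$, and this is sharp (Zhang and Zhang, 2014; Cai and Guo, 2017; Javanmard and Montanari, 2018).

Combining these results suggests a simple count. If each of $s$ relevant coefficient functions takes $J$ parameters to describe, one would need $sJ\ll\sqrt n$. This is the condition that arises from debiasing a group lasso (Mitra and Zhang, 2016) or averaging debiased lassos across subsamples (Lee et al., 2017; Battey et al., 2018).

We show that this count is too pessimistic. For $K\ge s^2$ the correct condition is $s^2J\ll n$, where $J$ is the number of parameters needed to describe one coefficient function to accuracy $n^{-1/2}$. Treatments enter quadratically, but heterogeneity enters only linearly. We give the corresponding condition for every $K$, for nonlinear links such as the logit, and for nonlinear targets. We also prove that its exponent cannot be improved by any method, including any neural network. No smoothness or sparsity is imposed on treatment assignment.

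Section 2 describes the framework and summarizes the results. Section 3 constructs estimates of the parameter functions, and Section 4 uses them for inference. Section 5 gives the converse. Examples are in Section 6, open directions are in Section 7, and Section 8 concludes. Further related work is discussed where it is used. All proofs are in the appendix.

## 2 A Framework for Heterogeneous Effects of Many Treatments

We observe a random sample of size $n$ of an outcome $Y\in\mathbb R$, treatments $T\in\mathbb R^K$, and characteristics $X=(X_C,X_D)\in[0,1]^d\times\{1,\dots,M\}$. The model is the leading case of FLM, their Equation (2.3):
$$\mathbb E[Y\mid X,T]=G\big(\theta_0(X)'T\big).\tag{2.1}$$
The link $G$ is known, and at most $s\le K$ of the component functions of $\theta_0$ are nonzero. For a known scalar function $H$, the target is
$$\mu_0=\mathbb E\big[H(X,\theta_0(X))\big].\tag{2.2}$$
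The numbers $K$, $s$ and $M$ may grow with $n$. The dimension $d\ge0$ and the smoothness $p>0$ are fixed. Define
$$D=\min(K,s^2),\qquad \mathcal C_n=D\,M\,(ns^2/D)^{d/(2p)}.\tag{2.3}$$
Under the conditions stated below, Theorem 1 gives root-$n$ inference when $\mathcal C_n\le n^{1-\zeta}$, and Theorem 3 rules it out when $\mathcal C_n/n\to\infty$.

To interpret (2.3), divide the population into $J\asymp\mathcal C_n/D$ cells of about $m=n/J$ observations each. The cells are just small enough that $\theta_0$ can be treated as a polynomial within each one. The frontier is then $\min(K,s^2)\ll m$. This is the usual condition for inference in a single homogeneous sample of size $m$, by least squares or by the debiased lasso.

It is not obvious that this local condition suffices. A debiased estimate has bias of order $s/m$ in each cell, and averaging over cells does not reduce bias. We need an error of order $(mJ)^{-1/2}$, which may be far smaller than $s/m$.

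The solution is to estimate the average bias itself. Suppose we are handed a list of $O(s)$ treatments that includes all the relevant ones. Up to logarithms, we can then estimate that bias with error $\sqrt{s/m}/\sqrt n$. Making the bound uniform over all such lists costs another factor $\sqrt s$, which is affordable exactly when $s^2\ll m$. All lists that include the relevant treatments therefore give essentially the same answer. This agreement lets us find the answer without finding the relevant treatments.

## 3 Structured Estimation of the Parameter Functions

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and $\mathbf e_j$ is a coordinate vector. The Hölder norm of order $p$ bounds all derivatives up to order $\lceil p\rceil-1$, together with the Hölder constant, with exponent $p-\lceil p\rceil+1$, of the highest ones.

**Assumption 1.** For a fixed constant $C_0$ the following hold.

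(i) $X$ has a density between $1/C_0$ and $C_0$ with respect to the uniform distribution.

(ii) Given $X=x$, for every $x$ and every unit vector $v$, $\|v'T\|_{\psi_2}\le C_0$ and $\mathbb E[(v'T)^2\mid X=x]\ge 1/C_0$.

(iii) Equation (2.1) holds, and $\varepsilon=Y-G(\theta_0(X)'T)$ has $\|\varepsilon\|_{\psi_2}\le C_0$ given $(X,T)$.

(iv) $\sup_x|\theta_0(x)|\le C_0$. There is a set $S$ with $|S|\le s$ such that $\theta_{0j}\equiv0$ for $j\notin S$. Each $\theta_{0j}(\cdot,x_D)$ has Hölder norm of order $p$ at most $C_0$.

Let $\mathcal P_n$ be the class of distributions satisfying Assumption 1. Part (ii) is an overlap condition. It allows the law of $T$ to depend on $x$ in an arbitrarily rough way.

**Assumption 2.**

(i) $G$ is infinitely differentiable, $\dot G>0$, and each derivative of order at least one is bounded.

(ii) $H(x,\cdot)$ is infinitely differentiable on $\mathbb R^K$. For each $r\ge0$, its $r$th derivative $H^{(r)}$ has Euclidean operator norm, as a multilinear form, bounded uniformly in $x$, in $n$, and in $\theta$ in any ball of fixed radius about zero.

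(iii) $\log K=n^{o(1)}$, and $Mn^{d/(2p)}\ge n^{c_0}$ for some $c_0\in(0,1)$.

Part (i) covers the linear, logit and probit links. Part (ii) lets the target involve all $K$ coefficients. The second condition in (iii) says that heterogeneity is present, and it is automatic when $d\ge1$.

### 3.1 Cells and a Pilot Estimate

Suppose $\mathcal C_n\le n^{1-\zeta}$ with $\zeta\in(0,1)$. This forces $p>d/2$. Set
$$\ell=\log(nK),\quad k=\lceil1/\zeta\rceil,\quad h^{-1}=\big\lceil(ns^2/D)^{1/(2p)}\big\rceil,\quad J=Mh^{-d},\quad m=n/J,\quad\lambda=\ell^3/\sqrt m .$$
The $J$ cells are the cubes of a grid of side $h$, crossed with the $M$ groups. Within a cell, let $\tilde x\in[0,1]^d$ be the rescaled position. Let $\phi(x)\in\mathbb R^q$ list the monomials in $\tilde x$ of degree less than $p$. Put $B=T\otimes\phi(X)$, and for $\beta\in\mathbb R^{Kq}$ define the $\mathbb R^K$-valued polynomial $f_\beta$ by $f_\beta(X)'T=B'\beta$.

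Whenever the construction calls for a new fold, we take $\lfloor n/\ell^3\rfloor$ unused observations. There will be $\lceil\ell^2\rceil+O(1)$ such auxiliary folds. The remaining $n_0=n(1-o(1))$ observations form the main fold. We use three averages:

- $\mathbb E_F$ averages over the observations of fold $F$ in the cell under discussion, and $\|y\|_F^2=\mathbb E_F[y^2]$.
- $\mathbb E_c$ averages over the main-fold observations in cell $c$.
- $\mathbb E_0$ averages over the whole main fold.

In each cell, start from $\beta=0$ and perform $\lceil\ell^2\rceil$ proximal gradient steps, each on a new fold:
$$\beta\leftarrow \operatorname{Proj}\,\operatorname{Soft}_\lambda\big(\beta+\eta\,\mathbb E_F[B\{Y-G(B'\beta)\}]\big).\tag{3.1}$$
Here $\operatorname{Soft}_\lambda$ is coordinatewise soft thresholding, $\operatorname{Proj}$ projects onto a ball of large constant radius $C_1$, and $\eta$ is a small constant. Keep the $sq$ entries of the last iterate that are largest in absolute value, and call the result $\hat\beta$. The pilot is $\hat\theta=f_{\hat\beta}$ on that cell. This is a standard sparse estimator; compare Agarwal et al. (2012).

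### 3.2 Nearly Unbiased Corrections

The pilot is too biased for our purpose. We therefore estimate its error in a way that may be noisy but has very little bias. Write $g_{ri}=G^{(r)}(\hat\theta(X_i)'T_i)/r!$.

Fix a list of treatments $U\subset\{1,\dots,K\}$. In each cell, let $V$ be the set of coefficients that belong to a treatment in $U$ or to the support of $\hat\beta$. Corrections are vectors supported on $V$, defined recursively.

The correction of depth $0$ is zero. Given $k$ corrections $\hat\delta^1,\dots,\hat\delta^k$ of depth $j$, built from disjoint collections of folds, define the linearized outcome
$$\tilde Y_i=Y_i-g_{0i}-\sum_{r=2}^k g_{ri}\prod_{l=1}^r B_i'\hat\delta^l.\tag{3.2}$$
A correction of depth $j+1$ is computed on a new fold $F$ as
$$\hat\delta=\Gamma_F^{-1}\,\mathbb E_F[B_V\tilde Y],\qquad \Gamma_F=\mathbb E_F[g_1B_VB_V'],\tag{3.3}$$
and is set to zero if $\Gamma_F$ is singular. The same folds are used for every list $U$.

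Estimating powers by products of independent copies is a familiar device in higher-order debiasing. For related constructions see Robins et al. (2008), Koltchinskii and Li (2023), Bonhomme et al. (2026), and Chang and Kuchibhotla (2026). Here we need control of all moments up to order about $s\ell^2$, so that the bounds hold for all lists at once. Lemma 2 in the appendix provides it.

## 4 Balancing Weights and Semiparametric Inference

We call $K\le s^2$ the dense case and $K>s^2$ the sparse case. In the dense case the only list is $U=\{1,\dots,K\}$. In the sparse case we use all lists with $|U|\le2s$. From disjoint folds, build one correction $\hat\delta^0$ of depth $k$ and $k$ corrections $\hat\delta^1,\dots,\hat\delta^k$ of depth $k-1$.

### 4.1 The Estimator

For model (2.1), the influence function of FLM (their Corollary 2) is
$$\psi=H+H_\theta\,\Lambda(X)^{-1}T\,\varepsilon,\qquad\Lambda(x)=\mathbb E[\dot G(\theta_0(x)'T)\,TT'\mid X=x].\tag{4.1}$$
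Assumption 1 does not allow $\Lambda(x)$ to be learned. We replace the factor multiplying $\varepsilon$ by balancing weights, following Zhang and Zhang (2014), Javanmard and Montanari (2014), Athey et al. (2018), and Hirshberg and Wager (2021).

Let $a_i$ be the gradient of $H(X_i,\cdot)$ at $\hat\theta(X_i)$. For weights $w_i$ on the main-fold observations of cell $c$, the imbalance of an $\mathbb R^K$-valued function $f$ is
$$I_c(f)=\mathbb E_c\big[(a-w\,g_1T)'f(X)\big].$$
The dictionary $\mathcal D$ consists of the functions $\mathbf e_j\chi$, for $j\le K$. Here $\chi$ is either an entry of $\phi$, or one of $\cos(\pi\nu'\tilde x)$ and $\sin(\pi\nu'\tilde x)$ with $\nu\in\mathbb Z^d$ and $|\nu|_\infty\le n^{1/(p-d/2)}$.

Let $F$ be the fold on which $\hat\delta^0$ is computed. Let $\Pi f$ be the polynomial with coefficients $\Gamma_F^{-1}\mathbb E_F[g_1B_V\,f(X)'T]$. In the dense case we add the functions $\Pi(\mathbf e_j\chi)$ to $\mathcal D$.

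For a large constant $C_2$, the weights solve
$$\min_w\ \mathbb E_c[g_1w^2]\quad\text{subject to}\quad \max_{f\in\mathcal D}|I_c(f)|\le\lambda,\quad \max_i|w_i|\le\ell^2,\quad\mathbb E_c[w^2]\le C_2 .\tag{4.2}$$
They are set to zero if the program is infeasible. In the sparse case the same weights serve every list, which is essential to the argument.

With $\tilde Y$ as in (3.2), the estimate for list $U$ is
$$\hat\mu(U)=\mathbb E_0\Big[H(X,\hat\theta)+a'f_{\hat\delta^0}+\sum_{r=2}^k\frac{1}{r!}H^{(r)}(X,\hat\theta)[f_{\hat\delta^1},\dots,f_{\hat\delta^r}]+w\big(\tilde Y-g_1B'\hat\delta^0\big)\Big],\tag{4.3}$$
where all functions are evaluated at $X$. As in FLM, only ordinary derivatives of $G$ and $H$ appear, so they can be obtained by automatic differentiation.

In the dense case, $\hat\mu=\hat\mu(\{1,\dots,K\})$. In the sparse case, $\hat\mu=\hat\mu(\hat U)$, where
$$\hat U\in\arg\min_{|U|\le s}\ \max_{|U'|\le s}\big|\hat\mu(U\cup U')-\hat\mu(U)\big|.\tag{4.4}$$
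This formalizes a common robustness check: report the specification whose estimate moves least when further variables are added. Pairwise comparisons of this kind appear in Cai and Low (2004) and Goldenshluger and Lepski (2011). The list $\hat U$ need not equal or contain $S$.

Finally, define the variance estimate
$$\hat\Psi=\mathbb E_0\big[(H(X,\hat\theta)-\hat\mu)^2\big]+\mathbb E_0\big[w^2(Y-g_0)^2\big]+1/\ell .\tag{4.5}$$
The last term vanishes and only guards against a degenerate variance. The constants $\eta,C_1,C_2$ depend only on $p$, $d$ and the bounds in Assumptions 1 and 2.

### 4.2 Asymptotic Normality

**Theorem 1.** Let Assumption 2 hold and let $\mathcal C_n\le n^{1-\zeta}$ for a fixed $\zeta\in(0,1)$. The following hold uniformly over $\mathcal P_n$.

(a) $\hat\mu-\mu_0=\mathbb E_0\big[H(X,\theta_0(X))-\mu_0+w\varepsilon\big]+o_P(n^{-1/2})$.

(b) The interval $\hat\mu\pm z_{1-\alpha/2}(\hat\Psi/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$ and length $O_P(n^{-1/2})$. If $\mathbb V[H(X,\theta_0(X))]$ is bounded away from zero, then $\sqrt n\,\hat\Psi^{-1/2}(\hat\mu-\mu_0)\to_d N(0,1)$.

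(c) If $\mathbb V[Y\mid X,T]=c_Y\dot G(\theta_0(X)'T)$ for a fixed constant $c_Y$, then $\hat\Psi\le\mathbb V[\psi]+o_P(1)$, with $\psi$ as in (4.1).

Part (c) applies to the binary logit and to the homoskedastic linear model. There the interval is asymptotically no longer than the one based on (4.1) with $\theta_0$ and $\Lambda$ known.

**Remark 1 (Earlier conditions).** Orthogonal scores bound the bias by products and squares of first-stage errors. Gu et al. (2026) dispense with estimating the second nuisance function for linear functionals, but their bound still contains the squared stochastic error of the learner. That error is of order $sJ/n$ here, and Theorem 1 allows it to be much larger than $n^{-1/2}$. When $K=s$ and both $G$ and $H$ are linear, the sufficiency of our condition is what the analysis of undersmoothed series regression would suggest (Donald and Newey, 1994; Cattaneo et al., 2018). Kramer et al. (2026) study a different problem with many treatments, namely estimating the whole vector of mean potential outcomes. ♣

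### 4.3 Computation

The dense case involves no search over lists. In the sparse case, (4.4) is combinatorial. It can be avoided in the linear model, which is the setting in which FLM pose their question.

**Theorem 2.** Under the conditions of Theorem 1, let $G(u)=u$ and $H(x,\theta)=a(x)'\theta$. There is an estimator that satisfies all conclusions of Theorem 1 and is computed with polynomially many, in $(n,K)$, arithmetic operations and convex programs of the form (4.2).

The bias is a sum of one term for each coefficient, and each term is a known linear functional of the values of that coefficient across cells. We estimate each term and threshold it. The bias of each such estimate has the same form and is smaller by a factor of about $s/\sqrt m$, so a fixed number of repetitions suffices.

## 5 Impossibility Beyond the Frontier

For a converse, the target must actually depend on the coefficients.

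**Assumption 3.** There is a fixed vector $\theta^*$, supported on the first $k_0$ coordinates, such that $|\mathbb E[\partial H(X,\theta^*)/\partial\theta_1]|$ is bounded away from zero when $X$ is uniform. Also $s\ge k_0+2^d$, and $C_0$ exceeds a constant that depends only on $(G,\theta^*,k_0,p,d)$.

**Theorem 3.** Let Assumptions 2 and 3 hold and let $\mathcal C_n/n\to\infty$. Put
$$A_n=\min\{\mathcal C_n/n,\ n^{c_0/2}\}^{1/(5+d/p)}\to\infty .$$

(a) For some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{P\in\mathcal P_n}P\big(|\check\mu-\mu_0|\ge cA_n/\sqrt n\big)\ge\tfrac12,$$
where the infimum is over all estimators.

(b) Suppose in addition that $M=1$, $p>d/2>0$ and $K\ge s^2$. Then the same bound holds over the subclass in which every entry of $\mathbb E[TT'\mid X=x]$ has Hölder norm of order $p-d/2$ at most $C_0$.

Apply the theorem to the midpoint of a confidence interval. It follows that no interval with uniform asymptotic coverage above one half has length uniformly $O_P(n^{-1/2})$. If $\mathcal C_n\ge n^{1+\zeta}$, the loss is a power of $n$.

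The proof uses binary treatments and a two-valued outcome. It combines random local perturbations, as in Robins et al. (2009), with a random support, as in Cai and Guo (2017). The change of regime at $K=s^2$ parallels the one found by Collier et al. (2017) for sparse normal means. A partition of unity makes the confounding contributions of many rough coefficients add up to an exact constant. The first coefficient can therefore absorb them without losing smoothness.

**Remark 2 (Randomized treatments).** Theorem 1 applies to experiments, but Theorem 3 relies on the assignment mechanism being unknown. If $G(u)=u$, $H=a(x)'\theta$, and $\Lambda$ is known, then $a(X)'\Lambda(X)^{-1}TY$ is unbiased for $\mu_0$ and has bounded variance. In that case there is no tradeoff at all. ♣

## 6 Examples

### 6.1 How Many Treatments Can Matter

The usual squared error for estimating $s$ coefficient functions is of order $s(M/n)^{2p/(2p+d)}$; see Klopp and Pensky (2015) for sparse varying coefficient models. Requiring this to be $o(n^{-1/2})$ gives the benchmark in the middle column below. The last column is the frontier of Theorems 1 and 3. Subpolynomial factors are ignored, and the first three rows take $p>d/2>0$.

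| Setting | Largest $s$ under the $n^{-1/4}$ condition | Frontier for $s$ |
|---|---|---|
| $M=1$, $K\ge s^2$ | $n^{1/2-d/(2p+d)}$ | $n^{1/2-d/(4p)}$ |
| $M=1$, $s\le K\le s^2$ | $n^{1/2-d/(2p+d)}$ | $(n/K)^{p/d-1/2}$ |
| $M=1$, $K=s$ | $n^{1/2-d/(2p+d)}$ | $n^{1-2d/(2p+d)}$ |
| $d=0$, $K\ge s^2$ | $\sqrt n/M$ | $\sqrt{n/M}$ |
| $d=0$, $K=s$ | $\sqrt n/M$ | $n/M$ |

For instance, when $M=1$ and $p=d$, the benchmark allows $n^{1/6}$ relevant treatments. The frontier is $n^{1/4}$ when they are hidden among many others and $n^{1/3}$ when their identity is known.

### 6.2 Binary Choice and Pricing

Let $G$ be the logistic link, let $T_1$ be price, and let the other treatments describe the offer. For a reference offer $t^*$ of bounded norm, the average marginal effect of price has $H=\dot G(\theta't^*)\theta_1$. This satisfies Assumption 2.

Elasticities, surplus, and profit at the optimal personalized price are functions of the pair $(\theta't^*,\theta_1)$. They are covered whenever that pair lies in a known compact set near which the function is smooth, since a smooth cutoff then extends the function to the whole plane. The total effect size $\mathbb E|\theta_0(X)|^2$, which involves all $K$ functions, is covered as well.

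## 7 Extensions

Several questions remain open.

- Our theorems leave undecided a subpolynomial window around $\mathcal C_n=n$, and they do not give the exact minimax rate beyond the frontier.
- We do not know whether the sparse frontier can be reached in polynomial time for nonlinear links or targets.
- The procedure takes $s$, $p$ and the constants of the model class as inputs. It uses local polynomials, and we make no claim that a trained network attains the frontier.
- Losses outside (2.1), and assignment mechanisms smoother than those in Theorem 3(b), may have different frontiers.

## 8 Conclusion

In index models with unknown treatment assignment, the tradeoff between the number of treatments and the richness of heterogeneity is described, up to subpolynomial factors, by comparing $\mathcal C_n$ with $n$. Root-$n$ inference on population averages is possible essentially as long as each cell holds enough data for its own inference problem. The bias within a cell may be far larger than $n^{-1/2}$, because its average across cells can be estimated and removed.

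## A Proofs for the Parameter Functions

In Appendices A–C, constants are uniform over $\mathcal P_n$. We write $x\lesssim y$ for $x\le Cy$, and $x\prec y$ for $x\le\ell^Cy$ for all large $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c\ell^2}$. The intersection of $(nK)^C$ such events also holds w.o.p.

We use two standard facts (Vershynin, 2018, Sections 2.8 and 4.7).

- An average of $N\ge\ell^2$ independent centered variables with bounded sub-exponential norms is $\lesssim\ell/\sqrt N$ w.o.p.
- For $N\ge v+t$ i.i.d. vectors in $\mathbb R^v$ with bounded sub-Gaussian norm, the sample second moment matrix is within $C\sqrt{(v+t)/N}$ of its mean in operator norm, with probability at least $1-2e^{-t}$.

Let $\rho=\sqrt{D/m}$. Let $\kappa=K$ in the dense case and $\kappa=s$ in the sparse case. Let $t$ be the least even integer above $\ell^2D/\kappa$. The definitions give
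$$\begin{gathered}\rho\lesssim n^{-\zeta/2},\qquad\rho^k\lesssim n^{-1/2},\qquad h^p\le n^{-1/2},\qquad sh^p/\sqrt m\le\rho/\sqrt n,\\ s\le\kappa\le D,\qquad |V|\lesssim\kappa,\qquad t\prec\kappa,\qquad\kappa t/m\prec\rho^2 .\end{gathered}\tag{A.1}$$
For large $n$ there are at most $e^{t/2}$ lists. Hence events with failure probability $O(e^{-t})$ hold w.o.p. simultaneously over lists, cells and observations.

Until Step 4 of Appendix B we condition on the cell to which each observation belongs. By Chernoff's bound, w.o.p. each cell has $\asymp m$ main-fold observations and $\asymp m/\ell^3$ observations in each auxiliary fold. Within a cell the observations are i.i.d.

Fix a cell. Taylor's theorem gives
$$\theta_0=f_{\beta_c}+R,$$
where $\beta_c$ and $R$ involve only treatments in $S$. As a function of $\tilde x$, each component of $R$ has Hölder norm $\lesssim h^p$. Thus $\sup_x|R(x)|\lesssim\sqrt s\,h^p\le\sqrt{s/m}$. Also $\sup_x|f_v(x)|^2\lesssim|v|^2\lesssim\mathbb E[|f_v(X)|^2\mid\text{cell}]$. Hence $B$ has bounded sub-Gaussian norm, and $|\beta_c|\le C_1$ for large $C_1$.

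For $\theta$ in a bounded ball and $|v|=1$,
$$c\le\mathbb E[\dot G(\theta'T)(v'T)^2\mid X=x]\le C.\tag{A.2}$$
For the lower bound, Cauchy–Schwarz and Assumption 1(ii) show that the event $|\theta'T|>A$ contributes at most $1/(2C_0)$ to $\mathbb E[(v'T)^2\mid X=x]$ when the constant $A$ is large. On $[-A,A]$, $\dot G$ is bounded away from zero.

### A.1 The Pilot

**Lemma 1.** W.o.p., in every cell, $\delta=\beta_c-\hat\beta$ satisfies $|\delta|\prec\sqrt{s/m}$.

*Proof.* Given the current iterate $\beta$, the argument of $\operatorname{Soft}_\lambda$ in (3.1) equals $\beta_c+y+z$. Here $z$ is the sampling error and
$$y=(I-\eta\bar\Gamma)(\beta-\beta_c)+\eta\,\mathbb E\big[B\{G(\theta_0'T)-G(B'\beta_c)\}\mid\text{cell}\big].$$
The matrix $\bar\Gamma$ is the average of $\mathbb E[\dot G(B'\beta^\dagger)BB'\mid\text{cell}]$ over $\beta^\dagger$ on the segment from $\beta_c$ to $\beta$. By (A.2) its eigenvalues lie in a fixed interval $[c,C]$. So for small $\eta$,
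$$|y|\le(1-c')|\beta-\beta_c|+C\sqrt s\,h^p.$$
The fold is new and the summands are sub-exponential, so $|z|_\infty\lesssim\ell^{5/2}/\sqrt m$ w.o.p. In particular $|z|_\infty\le\lambda$ for large $n$.

After thresholding, the error in coordinate $j$ is at most $|y_j|+2\lambda$ on the support of $\beta_c$, and at most $|y_j|$ off it. Projection does not increase the distance to $\beta_c$. The new error is therefore at most $|y|+2\lambda\sqrt{sq}$. After $\lceil\ell^2\rceil$ steps it is $\prec\sqrt{s/m}$. Since $\beta_c$ has at most $sq$ nonzero entries, keeping the $sq$ largest entries at most doubles the error. ∎

### A.2 The Corrections

Put $\Delta=\theta_0-\hat\theta=f_\delta+R$, $\Delta_i=\Delta(X_i)'T_i$, and $R_i=R(X_i)'T_i$. The later folds are independent of the pilot. By (A.1), (A.2) and the facts above, the following hold w.o.p. for all cells, all lists and all later folds, including the main fold:
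$$\begin{gathered}\Gamma_F\succeq cI,\qquad\mathbb E_F[B_VB_V']\preceq CI,\\ |B_i|_\infty\prec1,\qquad|R_i|\prec\sqrt s\,h^p,\qquad|\Delta_i|\prec\sqrt{s/m}.\end{gathered}\tag{A.3}$$
In particular $|\mathbb E_F[B_Vy]|\lesssim\|y\|_F$ for every $y$, and $\|B'v\|_F\lesssim|v|$ for every $v$ supported on $V$.

Let $\mathcal F$ be generated by the pilot folds and by all the pairs $(X_i,T_i)$. A bar denotes expectation given $\mathcal F$, and $\|\cdot\|_u$ is the $L^u$ norm given $\mathcal F$. Given $\mathcal F$, the remaining errors $\varepsilon_i$ are independent, centered and sub-Gaussian. Corrections from disjoint folds, or from different cells, are therefore conditionally independent.

Suppose $U\supset S$, so that $\delta$ is supported on $V$. Define $N_i$ by $\tilde Y_i=g_{1i}\Delta_i+\varepsilon_i+N_i$. With $z_{li}=B_i'\hat\delta^l$, Taylor's theorem gives
$$N_i=\sum_{r=2}^kg_{ri}\Big(\Delta_i^r-\prod_{l\le r}z_{li}\Big)+O(|\Delta_i|^{k+1}),\tag{A.4}$$
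where the last term is $\mathcal F$-measurable. Equation (3.3) becomes
$$\hat\delta-\delta=\Gamma_F^{-1}\mathbb E_F\big[B_{V,i}(g_{1i}R_i+\varepsilon_i+N_i)\big].\tag{A.5}$$

**Lemma 2.** Let $\gamma_j=\sqrt s\,h^p+\rho^j\sqrt{s/m}$. W.o.p. the following hold for all cells, all lists $U\supset S$, and all $2\le u\le t$.

For a correction of depth $j\le k$ and every fixed vector $v$,
$$|\bar\delta-\delta|\prec\gamma_j,\qquad\|v'(\hat\delta-\bar\delta)\|_u\prec|v|\sqrt{u/m},\qquad\big\||\hat\delta|\big\|_t\prec\sqrt{\kappa/m}.\tag{A.6}$$
For any fold $F$, including the main fold, on which $\tilde Y$ is built from corrections of depth $j\le k-1$, and any $\mathcal F$-measurable numbers $\omega_i$,
$$\mathbb E_F|\bar N|\prec\sqrt{s/m}\,\gamma_j,\qquad\|\bar N\|_F\prec\sqrt{ts/m}\,\gamma_j,\tag{A.7}$$
$$\big\|\mathbb E_F[\omega(N-\bar N)]\big\|_u\prec\sqrt{u/m}\,\min\Big\{\rho\|\omega\|_F,\ \sqrt{\kappa/m}\,\max_i|\omega_i|\Big\}.\tag{A.8}$$

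*Proof.* At depth $0$, (A.6) follows from Lemma 1. We show that (A.6) at depth $j$ implies (A.7), (A.8), and (A.6) at depth $j+1$. The depth is bounded, so the powers of $\ell$ stay bounded.

*Size of the factors.* Since $\gamma_j\lesssim\sqrt{s/m}$, we have $|\bar\delta^l|\prec\sqrt{s/m}$. The vector $\bar\delta^l$ depends only on the pilot and on the regressors in its own folds. It is therefore independent of $B_i$ for $i\in F$. A sub-Gaussian tail bound at level $e^{-t}$ gives, w.o.p.,
$$|\bar z_{li}|\prec\sqrt{ts/m}\prec\rho .$$
By (A.3) and (A.6), $\|z_{li}-\bar z_{li}\|_t\prec\sqrt{\kappa t/m}\prec\rho$. Hence $\|z_{li}\|_t\prec\rho$.

*Proof of (A.7).* By conditional independence, the mean of $\prod_lz_{li}$ is $\prod_l\bar z_{li}$. Telescope $\Delta_i^r-\prod_{l\le r}\bar z_{li}$. Each term is the product of one difference $\Delta_i-\bar z_{li}$ and $r-1\ge1$ further factors, each equal to $\Delta_i$ or to some $\bar z_{l'i}$.

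The difference equals $B_i'(\delta-\bar\delta^l)+R_i$, so its $\|\cdot\|_F$ norm is $\prec\gamma_j$. Each further factor is $\prec\sqrt{ts/m}\prec1$ pointwise, which gives the second bound. Each also has $\|\cdot\|_F$ norm $\prec\sqrt{s/m}$, which with Cauchy–Schwarz gives the first. The Taylor remainder is $\prec(s/m)^{(k+1)/2}\lesssim\sqrt{s/m}\,\gamma_j$.

*Proof of (A.8).* Telescope $\prod_lz_{li}-\prod_l\bar z_{li}$. Each term has the form $(z_{li}-\bar z_{li})\pi_i$. Here $\pi_i$ is a product of $r-1\ge1$ factors $z_{l'i}$ or $\bar z_{l'i}$, with distinct indices $l'\ne l$. The term contributes
$$\mathbb E_F[\omega g_r\pi B_V]'(\hat\delta^l-\bar\delta^l).$$
The first vector is conditionally independent of the second, and its norm is $\lesssim\|\omega\pi\|_F$. By (A.6), the $L^u$ norm of the contribution is $\prec\sqrt{u/m}\,\big\|\|\omega\pi\|_F\big\|_u$.

By independence, $\|\pi_i\|_u\prec\rho$. Minkowski's inequality then gives
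$$\big\|\|\omega\pi\|_F\big\|_u\le\big(\mathbb E_F[\omega_i^2\|\pi_i\|_u^2]\big)^{1/2}\prec\rho\|\omega\|_F .$$
Alternatively, condition on one factor $z$ of $\pi$ and apply the same inequality to the others. This gives a bound $\prec\max_i|\omega_i|\,\big\|\|z\|_F\big\|_u$. By (A.3) and (A.6), it is $\prec\max_i|\omega_i|\sqrt{\kappa/m}$.

*The next depth.* By (A.3), (A.5) and (A.7),
$$|\bar\delta-\delta|\prec\sqrt s\,h^p+\rho\gamma_j\lesssim\gamma_{j+1}.$$
Next, $v'(\hat\delta-\bar\delta)=\mathbb E_F[\omega(\varepsilon+N-\bar N)]$, where $\omega_i=v_V'\Gamma_F^{-1}B_{V,i}$ has $\|\omega\|_F\lesssim|v|$. The $\varepsilon$ term is sub-Gaussian with norm $\prec|v|/\sqrt m$, and (A.8) bounds the rest. This proves the second claim of (A.6).

For the third claim it suffices to bound $Z=\hat\delta-\bar\delta$. In the dense case $t\prec1$, so Minkowski's inequality gives $\big\||Z|\big\|_t\le\sqrt{|V|}\max_j\|Z_j\|_t\prec\sqrt{\kappa/m}$. In the sparse case $|V|\le t$ for large $n$. A $1/2$-net of the unit sphere with at most $5^{|V|}$ points then gives
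$$\big\||Z|\big\|_t\le2\cdot5^{|V|/t}\sup_{|v|=1}\|v'Z\|_t\prec\sqrt{t/m}\prec\sqrt{\kappa/m}.\qquad∎$$

## B Proof of Theorem 1

**Step 1: The weights.** Define
$$\hat\Lambda(x)=\mathbb E[\dot G(\hat\theta(x)'T)TT'\mid X=x],\qquad w_i^\circ=a_i'\hat\Lambda(X_i)^{-1}T_i,$$
where the expectation holds the pilot fixed. By (A.2), $w_i^\circ$ is sub-Gaussian with bounded norm. By construction, $a_i-w_i^\circ g_{1i}T_i$ has mean zero given $X_i$ and the auxiliary folds.

Every $f\in\mathcal D$ satisfies $\sup_x|f(x)|\lesssim1$. For the functions $\Pi(\mathbf e_j\chi)$ this follows from (A.3). Under the weights $w^\circ$, each imbalance is thus an average of centered sub-exponential variables, and it is $\lesssim\ell/\sqrt m$ w.o.p. The dictionary has polynomial size, and the other two constraints in (4.2) also hold w.o.p. Hence w.o.p. $w^\circ$ is feasible in every cell.

For the chosen weights, the constraints on the monomials give
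$$|I_c(f_v)|\le\lambda|v|_1\prec\sqrt{\kappa/m}\,|v|\qquad\text{for $v$ supported on }V.\tag{B.1}$$
We also claim that
$$|I_c(R)|+|I_c(\Pi R)|\prec sh^p/\sqrt m .\tag{B.2}$$
If $d=0$, then $R=0$. Otherwise, extend each component of $R$ to a $2$-periodic function of $\tilde x$ with Hölder norm $\lesssim h^p$. By Jackson's theorem, its Fourier coefficients with $|\nu|_\infty\ge2^i$ have Euclidean norm $\lesssim2^{-ip}h^p$. By Cauchy–Schwarz, those with $2^i\le|\nu|_\infty<2^{i+1}$ have absolute sum $\lesssim2^{-i(p-d/2)}h^p$. This is Bernstein's argument for absolute convergence of Fourier series.

Since $p>d/2$, $R$ is a combination of dictionary elements with coefficients of absolute sum $\lesssim sh^p$, plus a tail with $\sup_x|\cdot|_1\lesssim sh^p/n$. The tail has imbalance $\prec sh^p/n$. So does its image under $\Pi$, by (A.3) and (B.1). This bounds $I_c(R)$, and in the dense case the added constraints bound $I_c(\Pi R)$ in the same way. In the sparse case, the coefficients of $\Pi R$ have norm $\prec\sqrt s\,h^p$ by (A.3), and (B.1) with $\kappa=s$ completes (B.2).

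**Step 2: Lists that contain $S$.** Define
$$\tilde\mu=\mathbb E_0[H(X,\theta_0(X))+w\varepsilon],$$
$$N^H=H(X,\theta_0)-H(X,\hat\theta)-a'\Delta-\sum_{r=2}^k\frac1{r!}H^{(r)}(X,\hat\theta)[f_{\hat\delta^1},\dots,f_{\hat\delta^r}].$$
Let $\pi_c\lesssim1/J$ be the share of the main fold in cell $c$. Substitution in (4.3) gives, for $U\supset S$,
$$\hat\mu(U)-\tilde\mu=\sum_c\pi_cZ_c,\qquad Z_c=I_c(f_{\hat\delta^0-\delta})-I_c(R)+\mathbb E_c[wN]-\mathbb E_c[N^H].\tag{B.3}$$
The weights are $\mathcal F$-measurable, and the $Z_c$ are independent given $\mathcal F$.

*The mean.* Let $N^0$ denote the term (A.4) on the fold $F$ of $\hat\delta^0$. By (A.5), $f_{\bar\delta^0-\delta}=\Pi R+f_v$, where $v=\Gamma_F^{-1}\mathbb E_F[B_V\bar N^0]$. By (B.1) and (A.7),
$$|I_c(f_v)|\prec\sqrt{\kappa/m}\sqrt{ts/m}\,\gamma_{k-1}\prec\sqrt{s/m}\,\gamma_{k-1}.$$
Since $|w_i|\le\ell^2$, (A.7) gives the same bound for $\mathbb E_c[w\bar N]$. It also holds for $\bar N^H$. To see this, expand $H$ to order $k$ and telescope, using $\sup_x|\Delta-f_{\bar\delta^l}|\prec\gamma_{k-1}$ and $\sup_x(|\Delta|+|f_{\bar\delta^l}|)\prec\sqrt{s/m}$. Together with (B.2) and (A.1),
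$$|\bar Z_c|\prec sh^p/\sqrt m+\rho^{k+1}\lesssim\rho/\sqrt n.\tag{B.4}$$

*The fluctuation.* We claim that
$$\|Z_c-\bar Z_c\|_u\prec\sqrt{u/m}\,\sqrt{\kappa/m},\qquad2\le u\le t.\tag{B.5}$$
For the first term of $Z_c$ this follows from (B.1) and (A.6), and for the third it follows from (A.8). The second term is $\mathcal F$-measurable. For the last, telescoping gives terms $v'(\hat\delta^l-\bar\delta^l)$ in which $v$ is conditionally independent of $\hat\delta^l$. Moreover $|v|$ is bounded by a constant times a product of $r-1\ge1$ norms of other corrections or of their means. So (A.6) applies again.

Now suppose that independent centered variables $W_c$ satisfy $\|W_c\|_u\le\sigma\sqrt u$ for $2\le u\le t$. Then
$$\Big\|\sum_c\pi_cW_c\Big\|_t\lesssim\sigma\sqrt t\,\Big(\sum_c\pi_c^2\Big)^{1/2}.$$
Indeed, symmetrize and expand the $t$th power. Only even moments of order at most $t$ survive, and each is bounded by the corresponding moment of $N(0,C\sigma^2)$.

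Applying this with (B.5) and $mJ=n$ gives
$$\Big\|\sum_c\pi_c(Z_c-\bar Z_c)\Big\|_t\prec\frac{\sqrt{\kappa t/m}}{\sqrt n}\prec\frac{\rho}{\sqrt n}.$$
By Markov's inequality, a variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$. A union bound over lists and (B.4) yield, w.o.p.,
$$\mathcal E:=\max_{U\supset S}|\hat\mu(U)-\tilde\mu|\prec\rho/\sqrt n.\tag{B.6}$$

**Step 3: Selection.** In the sparse case, the criterion (4.4) is at most $2\mathcal E$ at $U=S$, and hence also at $\hat U$. Taking $U'=S$,
$$|\hat\mu(\hat U)-\tilde\mu|\le|\hat\mu(\hat U)-\hat\mu(\hat U\cup S)|+|\hat\mu(\hat U\cup S)-\tilde\mu|\le3\mathcal E .$$
So in both cases $\sqrt n\,|\hat\mu-\tilde\mu|\prec n^{-\zeta/2}$ w.o.p. Since $\ell=n^{o(1)}$, this proves (a).

**Step 4: Normal approximation.** From here on we condition only on the auxiliary folds. Let $\sigma_i^2=\mathbb V[Y_i\mid X_i,T_i]$ and $v_n=\mathbb E_0[w^2\sigma^2]\lesssim1$. We first show that $v_n$ concentrates.

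The contribution of a cell to $v_n$ depends only on the main-fold observations in that cell. Set it to zero if the cell holds more than $Cm$ of them. W.o.p. this changes nothing, and each contribution is now $\lesssim1/J$.

If the size of the main fold were Poisson with mean $n_0$, the contributions would be independent. Hoeffding's inequality would then place their sum within $\ell/\sqrt J$ of its mean $v_n^*$ w.o.p. Conditioning the Poisson size to equal $n_0$ multiplies failure probabilities by at most $C\sqrt n$. Since $J\ge n^{c_0}$, we obtain $|v_n-v_n^*|\prec n^{-c_0/2}$ w.o.p.

Let $\Psi=\mathbb V[H(X,\theta_0(X))]+v_n^*$ and $\Psi^+=\Psi+1/\ell\lesssim1$. Given the main-fold regressors, the variable $\sqrt{n_0/\Psi^+}\,\mathbb E_0[w\varepsilon]$ is a sum of independent centered terms whose third absolute moments total $\prec n^{-1/2}$. Its conditional characteristic function at $y$ is therefore $\exp\{-y^2v_n^*/(2\Psi^+)\}+o_P(1)$.

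Apply the same expansion to the i.i.d. bounded terms $H(X_i,\theta_0(X_i))-\mu_0$. It follows that $\sqrt{n_0/\Psi^+}\,(\tilde\mu-\mu_0)$ has characteristic function
$$\exp\{-y^2\Psi/(2\Psi^+)\}+o(1).$$

By Lemma 1 and (A.3), $|H(X_i,\hat\theta)-H(X_i,\theta_0)|\prec\rho$ and $|Y_i-g_{0i}-\varepsilon_i|\prec\rho$. W.o.p. also $|\varepsilon_i|\prec1$. The sampling errors in $\tilde\mu$, in $\mathbb E_0[(H(X,\theta_0)-\mu_0)^2]$ and in $\mathbb E_0[w^2(\varepsilon^2-\sigma^2)]$ are $\prec n^{-1/2}$. Hence $|\hat\Psi-\Psi^+|\le n^{-c}$ w.o.p., and $\hat\Psi/\Psi^+\to_P1$.

The ratio $\Psi/\Psi^+$ is at most one, and it tends to one if $\mathbb V[H]$ is bounded away from zero. With Step 3 and $n_0/n\to1$, this proves (b).

**Step 5: Variance comparison.** Under the condition in (c), $|\sigma_i^2-c_Yg_{1i}|\prec\rho$. Since $w^\circ$ is feasible in (4.2),
$$v_n\le c_Y\mathbb E_0[g_1(w^\circ)^2]+o_P(1)=c_Y\mathbb E[a'\hat\Lambda^{-1}a]+o_P(1).$$
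Bounded third moments give $\|\hat\Lambda(x)-\Lambda(x)\|\lesssim|\Delta(x)|$ in operator norm. Likewise $|a-H_\theta(x,\theta_0)'|\lesssim|\Delta(x)|$. The right side is therefore $c_Y\mathbb E[H_\theta\Lambda^{-1}H_\theta']+o_P(1)$. Since $\mathbb V[\psi]=\mathbb V[H]+c_Y\mathbb E[H_\theta\Lambda^{-1}H_\theta']$, this proves (c). ∎

## C Proof of Theorem 2

Only the sparse case needs a new estimator, and there $s\lambda\prec\rho$. By Steps 4 and 5 above, it suffices to approximate $\tilde\mu$ with error $\prec\rho/\sqrt n$.

Let $j$ now range over the $Kq$ coefficients, and call $j$ active if it belongs to a treatment in $S$. For $v\in\mathbb R^J$ put $\beta_j(v)=J^{-1}\sum_cv_c\beta_{cj}$. By linearity, $\tilde\mu=\mathbb E_0[wY]+\sum_c\pi_cI_c(\theta_0)$. So by (B.2),
$$\Big|\tilde\mu-\mathbb E_0[wY]-\sum_j\beta_j(v^j)\Big|\prec\frac\rho{\sqrt n},\qquad v^j_c=J\pi_cI_c(f_{\mathbf e_j}),\qquad|v^j|_\infty\lesssim\lambda.\tag{C.1}$$

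**One debiasing step.** Let $j$ correspond to treatment $j_1$ and monomial $j_2$. In each cell, solve (4.2) with $a$ replaced by
$$a^j(x)=\mathbf e_{j_1}\big(\mathbb E_c[\phi\phi']^{-1}\phi(x)\big)_{j_2}.$$
This function is bounded w.o.p., and $\mathbb E_c[(a^j)'f_\beta]=\beta_j$ for every $\beta$. Step 1 of Appendix B applies conditionally on the $X_i$.

Call the resulting weights $w^j$ and the imbalance $I_c^j$. Put $\tilde\beta_{cj}=\mathbb E_c[w^jY]$ and $A^{jj'}_c=I_c^j(f_{\mathbf e_{j'}})$, so that $|A_c^{jj'}|\le\lambda$. Then
$$\beta_{cj}=\tilde\beta_{cj}+\sum_{j'}A_c^{jj'}\beta_{cj'}-\mathbb E_c[w^j\varepsilon]+I_c^j(R)-\mathbb E_c[(a^j)'R].$$
The last two terms are $\prec sh^p/\sqrt m+h^p\lesssim n^{-1/2}$. Given $\mathcal F$, the noise terms are independent across cells and sub-Gaussian with norm $\lesssim m^{-1/2}$. So for a suitable constant $C_3$ and any $\mathcal F$-measurable $v$, w.o.p.,
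$$\Big|\beta_j(v)-J^{-1}\sum_cv_c\tilde\beta_{cj}-\sum_{j'}\beta_{j'}(v\circ A^{jj'})\Big|\le|v|_\infty\frac{\ell^{C_3}}{\sqrt n},\tag{C.2}$$
where $\circ$ is the entrywise product.

**The recursion.** Set $\tau_0=C_1$ and $\tau_{i+1}=\ell^{C_3}/\sqrt n+2sq\lambda\tau_i$. Let $\hat\beta^0_j(v)=0$. Let $\hat\beta_j^{i+1}(v)$ equal
$$J^{-1}\sum_cv_c\tilde\beta_{cj}+\sum_{j'}\hat\beta^i_{j'}(v\circ A^{jj'})$$
if this exceeds $|v|_\infty\tau_{i+1}$ in absolute value, and zero otherwise. The estimator is
$$\mathbb E_0[wY]+\sum_j\hat\beta_j^k(v^j).$$
It involves $O((Kq)^{k+1})$ pairs $(j,v)$. All of them are $\mathcal F$-measurable, so w.o.p. (C.2) holds for all of them at once.

We claim that $\hat\beta_j^i(v)=0$ for inactive $j$, and that $|\hat\beta_j^i(v)-\beta_j(v)|\le2|v|_\infty\tau_i$ for every $j$. This is clear for $i=0$. If it holds for $i$, then at most $sq$ terms of the inner sum carry any error. By (C.2), the error before thresholding is then at most $|v|_\infty\tau_{i+1}$, which gives both claims for $i+1$.

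Finally, $\tau_k\prec n^{-1/2}+\rho^k\lesssim n^{-1/2}$. The error in estimating the sum in (C.1) is thus $\lesssim s\lambda\tau_k\prec\rho/\sqrt n$. ∎

## D Proof of Theorem 3

Notation introduced in this appendix is local to it. Treatments not used in the construction are independent random signs with zero coefficients.

**Step 1: Parameters.** If $D>n^{1-c_0/2}$, replace $s$ by $s_1=\lfloor n^{(1-c_0/2)/2}\rfloor$ and use only $s_1^2$ treatments. By Assumption 2(iii), the new value of $\mathcal C_n$ is $\gtrsim n^{1+c_0/2}$. Keeping $A=A_n$ unchanged, we may thus assume that
$$A^{2+d/p}\,n/\mathcal C_n\to0,\qquad A^4D/n\to0.\tag{D.1}$$

By passing to subsequences, we may also assume that $s$ is either bounded or divergent. If it is bounded, take $s'=L=1$. If it diverges, take $s'=2^{-d-3}s$ and $L=\lceil2^{-d-2}D\rceil$. In both cases, for large $n$,
$$s'\asymp s,\qquad L\asymp D,\qquad s'\le L\lesssim s'^2,\qquad k_0+2^dL\le K .$$
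Set
$$a=\frac{A\sqrt L}{s'\sqrt n},\qquad b=(2^{d+2}L)^{-1/2},\qquad h=a^{1/p},\qquad m=\frac{nh^d}{M}.$$
Then $m/L\asymp A^{d/p}n/\mathcal C_n$, and (D.1) gives
$$s'a\to0,\qquad a/b\to0,\qquad ns'^2a^4\to0,\qquad A^2m/L\to0.\tag{D.2}$$

**Step 2: Two families of distributions.** For $\nu\in\{0,1\}^d$, let grid $\nu$ consist of the cubes of side $h$ shifted by $h\nu/2$, crossed with the $M$ groups.

Choose a smooth $1$-periodic function $\varphi^0$ with values in $[0,1]$ that equals $0$ near the integers and $1$ near the half-integers. Let $\varphi^1=1-\varphi^0$. Choose smooth $1$-periodic functions $\psi^0,\psi^1$ with values in $[0,1]$ such that $\psi^i=1$ on the support of $\varphi^i$, $\psi^0$ vanishes near the integers, and $\psi^1$ vanishes near the half-integers. Define
$$\varphi_\nu(x)=\prod_{i\le d}\varphi^{\nu_i}(x_i/h),\qquad\psi_\nu(x)=\prod_{i\le d}\psi^{\nu_i}(x_i/h),$$
with empty products equal to one. Both functions vanish near the faces of the cubes of grid $\nu$. Moreover $\varphi_\nu\psi_\nu=\varphi_\nu$ and $\sum_\nu\varphi_\nu=1$.

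For $j\le L$, let $\omega_{j\nu}(x)$ be a random sign that is constant on each cell of grid $\nu$. The signs are independent across $j$, $\nu$ and cells. Independently of them, let $\xi_j$ be i.i.d. Bernoulli$(s'/L)$. The event $E=\{s'/2\le\sum_j\xi_j\le2s'\}$ has probability tending to one.

Let $X$ be uniform, and let $T^*=(T_1,\dots,T_{k_0})$ be independent random signs. Given $(X,T^*)$ and $\omega$, let the next $2^dL$ treatments $Z_{j\nu}\in\{-1,1\}$ be independent, with means $b\,\omega_{j\nu}(X)\psi_\nu(X)T_1$. Write $e_{j\nu}$ for $Z_{j\nu}$ minus this mean.

The outcome takes two fixed values and has mean (2.1). The two values are chosen to strictly enclose the range of $G$ on $[-|\theta^*|_1-1,|\theta^*|_1+1]$. For the logit and probit they can be $0$ and $1$.

Under the *null*, $\theta_0\equiv\theta^*$. Under the *alternative*, defined for $\xi\in E$, the coefficient of $Z_{j\nu}$ and the first coefficient become
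$$\theta_{j\nu}(x)=a\,\xi_j\,\omega_{j\nu}(x)\varphi_\nu(x),\qquad\theta_{01}=\theta_1^*-ab\sum_j\xi_j .$$
Because $\sum_\nu\varphi_\nu\psi_\nu=1$, the index under the alternative is exactly
$$\theta^{*\prime}T+W,\qquad W=\sum_{j,\nu}\theta_{j\nu}(X)\,e_{j\nu},\qquad|W|\le4s'a\to0.\tag{D.3}$$

These distributions belong to $\mathcal P_n$ for large $n$:

- At most $s$ coefficients are nonzero.
- Each $\theta_{j\nu}$ has Hölder norm $\lesssim ah^{-p}=1$, and $\sup_x|\theta_0(x)-\theta^*|\to0$.
- The vector of conditional means of the $Z_{j\nu}$ has norm at most $1/2$. The $e_{j\nu}$ are conditionally independent and bounded, with variances at least $3/4$. This gives Assumption 1(ii).

The target takes a single value under the null. By Assumptions 2(ii) and 3, its value under every alternative differs from this by at least
$$c\,ab\,s'\asymp A/\sqrt n.\tag{D.4}$$

In the setting of part (b), the entries of $\mathbb E[TT'\mid X=x]$ are either constant or have Hölder norm of order $p-d/2$ that is $\lesssim bh^{-(p-d/2)}$. In that setting $h\gtrsim n^{-1/(2p)}$ and $b\asymp1/s$. The norm is therefore $\lesssim n^{1/2-d/(4p)}/s=(n/\mathcal C_n)^{1/2}\to0$. Thus (b) follows from the same construction.

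It remains to show that the null and alternative mixtures of the $n$ observations have total variation distance tending to zero.

**Step 3: A product approximation.** Let $U$ be the derivative of the log-likelihood of $Y$ with respect to the index, evaluated at $\theta^{*\prime}T$. It is a bounded function of $(T^*,Y)$.

Fix $\omega$ and $\xi\in E$. By (D.3), the likelihood ratio of the alternative to the null for one observation is $1+UW+O(W^2)$, and it is at least $1/2$. Consider instead the ratio
$$\prod_{j,\nu}\big(1+U\theta_{j\nu}(X)\,e_{j\nu}\big).\tag{D.5}$$
Under the null, the $e_{j\nu}$ are independent and centered given $(X,T^*,Y)$. So (D.5) defines a probability distribution for every $\xi$, which we call the surrogate.

Under the null, $\mathbb EW^4\lesssim(s'a^2)^2$. By orthogonality, the terms of (D.5) of degree at least two also have second moment $\lesssim(s'a^2)^2$. The squared Hellinger distance between $n$ observations from the alternative and from the surrogate is therefore $\lesssim ns'^2a^4\to0$. We may replace the alternative by the surrogate. Since $P(E)\to1$, we may then drop the restriction $\xi\in E$.

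**Step 4: Comparing the mixtures.** The law of $(X_i,T_i^*,Y_i)_{i\le n}$ is the same under the null and the surrogate, for every $(\omega,\xi)$. We condition on these variables, which leaves the prior unchanged.

Given $(\omega,\xi)$, the variables $Z_{j\nu,i}$ are independent signs. Under the null, and under the surrogate when $\xi_j=0$, their means are $\omega_{j\nu}(X_i)u_{\nu i}$. Under the surrogate when $\xi_j=1$, their means are $\omega_{j\nu}(X_i)v_{\nu i}$. Here
$$u_{\nu i}=b\,\psi_\nu(X_i)T_{1i},\qquad v_{\nu i}=u_{\nu i}+(1-u_{\nu i}^2)\,a\,\varphi_\nu(X_i)U_i .$$
Thus $|v_{\nu i}-u_{\nu i}|\lesssim a$, and $|u_{\nu i}|,|v_{\nu i}|\le2b$ by (D.2).

Fix $j$, $\nu$, and a cell of grid $\nu$ containing $N$ observations, and drop the subscript $\nu$. Average over the sign attached to that cell. When the means are $\pm u_i$, the density with respect to the uniform law on $\{-1,1\}^N$ is
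$$f_u(z)=\tfrac12\prod_i(1+z_iu_i)+\tfrac12\prod_i(1-z_iu_i)=\sum_{|I|\text{ even}}\ \prod_{i\in I}z_iu_i .$$
By the arithmetic-geometric mean inequality, $f_u\ge(1-b^2)^{N/2}\ge e^{-b^2N}$. Also $|\prod_Iv_i-\prod_Iu_i|\lesssim|I|\,a\,(2b)^{|I|-1}$. Parseval's identity now gives
$$\chi^2(f_v\,\|\,f_u)\lesssim e^{b^2N}\sum_{r\ge2}\binom Nr r^2a^2(2b)^{2r-2}\lesssim a^2b^2N(N-1)e^{5b^2N}.$$

Let $\Xi$ be the sum of these divergences over all $\nu$ and all cells. It does not depend on $j$. Each count $N$ is binomial with mean at most $m$, and $mb^2\to0$ by (D.2). Hence $\mathbb E[N(N-1)e^{5b^2N}]\lesssim(\mathbb EN)^2$, and
$$\mathbb E\,\Xi\lesssim a^2b^2nm.$$

The blocks $j=1,\dots,L$ are independent under both mixtures. Under the null, each block has the product law $Q_0$ formed from the densities $f_u$. Under the surrogate, it has law $(1-s'/L)Q_0+(s'/L)Q_1$, where $Q_1$ is formed from the densities $f_v$. Since $\chi^2(Q_1\|Q_0)\le e^\Xi-1$, the conditional divergence between the two full mixtures satisfies
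$$1+\chi^2\le\exp\Big\{\frac{s'^2}{L}\big(e^\Xi-1\big)\Big\}.$$
By (D.2),
$$\frac{s'^2}{L}\,\mathbb E\,\Xi\lesssim\frac{ns'^2a^2}{L}\cdot\frac mL=\frac{A^2m}{L}\to0 .$$
Since $s'^2/L\gtrsim1$, also $\Xi\to_P0$. So $\chi^2\to_P0$, and by bounded convergence the total variation distance between the mixtures tends to zero.

Every test of the null against the alternative therefore has error probabilities summing to at least $1-o(1)$. An estimator whose error is less than half the separation in (D.4) identifies the correct hypothesis. The theorem follows. ∎
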